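# SHARP STATIONARITY BOUNDS FOR INTEGRAL PATTERN SEARCH ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Torczon bounded the stationarity residual at an unsuccessful iteration of pattern search with rational linear constraints by $O(\Delta^{1/2})$, where $\Delta$ is the mesh size, and conjectured $O(\Delta)$. We study the best such bound, uniform in the starting point, that any feasible descent method with integral patterns can satisfy for objectives with Lipschitz gradient. Among convex bodies, $O(\Delta)$ is attainable exactly on polytopes with rational normals. For every full-dimensional polytope we determine the best bound up to constant factors and express its exponent through the arithmetic of the edges. The exponent is either $1$ or lies in $[1/2,2/3]$. It equals $n/(2n-1)$ for almost every constraint matrix in $n$ variables, and it equals $1/2$ for an explicit polytope in three variables.

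**Key words.** Pattern search, linearly constrained minimization, stopping criteria, lower bounds, Diophantine approximation.

**AMS subject classifications.** 90C56, 65K05, 11J13

## 1. Introduction.

This paper examines how far the stopping estimate of Lewis and Torczon [12] can be improved and extended. The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbf R^n \mid \ell\le Ax\le u\}. \tag{1.1}$$

Stationarity is measured by $q(x)=P_\Omega(x-\nabla f(x))-x$, where $P_\Omega$ is the projection onto $\Omega$. The steps of a pattern search method are integer vectors multiplied by a parameter $\Delta_k$. For rational $A$ and Lipschitz $\nabla f$, Proposition 7.1 of [12] states that

$$\|q(x_k)\|^2\le c\,\Delta_k \tag{1.2}$$

at every unsuccessful iteration. The remark that follows it attributes the square to the method of proof and conjectures that

$$\|q(x_k)\|\le c\,\Delta_k. \tag{1.3}$$

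The rationality of $A$ is presented there as a separate matter, a mild condition that keeps the iterates on a lattice.

We show that rationality is exactly what decides between these estimates. We allow arbitrary integral patterns, of any size and length, chosen with full knowledge of $f$. We ask for the best estimate that holds, as (1.2) does, for all starting points and initial mesh sizes. Throughout, $n\ge2$ and $\Omega$ is compact with nonempty interior. The answers are as follows.

1. Estimate (1.2) is attainable on every convex body. Estimate (1.3) is attainable only on sets of the form (1.1) with $A$ rational.
2. On every polytope the best estimate is determined, up to constants, by the shortest feasible integer directions that nearly follow the edges. Two directions per edge attain it, and searching the entire mesh does no better.
3. The best exponent of $\Delta_k$ on a polytope is $1$ or lies between $1/2$ and $2/3$. We give a formula for it and evaluate the formula for algebraic $A$ and for almost every $A$.

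For the method that always moves to the best point of the mesh, we also obtain lower bounds along a single run on a fixed problem. Finally, we give constraints with entries in $\{0,\pm1,2\}$ for which the constant in (1.3) is at least $2^{n-2}$ under every choice of patterns.

## 2. Background.

The closest earlier result is due to Kolda, Lewis, and Torczon [11]. For generating set search with linear constraints, they bound a related measure of stationarity by a multiple of the step-length parameter. The unconstrained case is treated in [5]. We regard the linear estimate for rational $A$ as known in substance from [11], and our upper bound adapts the tangent cone argument used there and in [12]. Those papers use exact generators of the relevant cones, which in general cannot be integral when $A$ is irrational. Our contributions are the converse, the lower bounds, and the exact rates for general polytopes.

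Audet [1] showed by example that pattern search can fail when certain *algorithmic parameters* are irrational. Here the algorithm keeps its lattice, the irrationality lies in the *problem*, and the principal lower bound applies to all choices of pattern at once. Integer directions that lengthen as the mesh is refined are the basis of the mesh adaptive direct search of Audet and Dennis [2], where poll steps of length about $\Delta_k^{1/2}$ lead to asymptotic stationarity under general constraints. We borrow that idea and determine how long the steps have to be on a given polytope.

Our question can also be read as one about the distance between integer and continuous minimizers. For rational polyhedra, upper bounds on this distance are given in [4] for linear objectives and in [6, 7] for separable convex ones. Kocuk and Morán Ramírez [10] study the integrality gap over more general convex sets. We know of no earlier classification like the one below. The passage from Diophantine inequalities to lattice points in thin convex sets, used in Proposition 6.1, is a classical transference argument; see [3, 9].

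Section 3 defines the methods and the quantities that govern them. Section 4 states the results, Section 5 collects the known facts that we use, and Section 6 gives the proofs. Section 7 discusses consequences and limitations, and Section 8 concludes. Three facts about polytopes are proved in Section 9.

**Notation.** Norms are Euclidean, $g=\nabla f$, and $\hat z=z/\|z\|$ for $z\neq0$. We write $P_K$ for the projection onto a closed convex set $K$. The closed tangent cone of $\Omega$ at $x$ is $T(x)$, and its polar is $T(x)^\circ$. A subspace is *rational* if it is spanned by rational vectors. A polytope *has rational normals* if it can be written as in (1.1) with $A$ rational; $\ell$ and $u$ need not be rational. Unsubscripted letters $c$ and $C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$ for all small values of the argument.

## 3. Integral pattern search methods.

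An example shows what can go wrong. Write $x=(\xi_1,\xi_2,\xi_3)$ and consider

$$\Omega=\{x \mid |\xi_2-\sqrt2\,\xi_1|\le\xi_3\le1,\ |\xi_1|\le1\},\qquad f(x)=\xi_3+\tfrac12\|x\|^2. \tag{3.1}$$

The solution is the origin, and $q(x)=-x$. Given $0<\Delta\le1/2$, let $x$ be the positive multiple of $(1,\sqrt2,0)$ with $\|x\|^2=2\Delta$.

Suppose that $x+\Delta z$ is feasible, with $z\in\mathbf Z^3$. Then $z_3\ge0$. If $z_3=0$, then $z_2=\sqrt2z_1$, so $z=0$. If $z_3\ge1$, then $f(x+\Delta z)>\Delta=f(x)$. Thus no integral pattern improves on $x$, although $\|q(x)\|^2=2\Delta$. For this problem the square in (1.2) cannot be removed.

### 3.1. The methods.

An *integral pattern search method* starts from $x_0\in\Omega$ and $\Delta_0>0$. At iteration $k$ it chooses a finite pattern $P_k\subset\mathbf Z^n$ and a core pattern $\Gamma_k\subset P_k$. A *successful* iteration moves to a feasible point of $x_k+\Delta_kP_k$ with a smaller value of $f$. An *unsuccessful* iteration keeps $x_k$, and is allowed only if no feasible point of $x_k+\Delta_k\Gamma_k$ has a smaller value. The parameter $\Delta_k$ is reduced after unsuccessful iterations and only then.

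We place no other restriction on the patterns. In particular, the class contains the methods of [12].

### 3.2. The best possible estimate.

Let $M(x,\Delta)=\Omega\cap(x+\Delta\mathbf Z^n)$. We call $x\in\Omega$ a *$\Delta$-mesh minimizer* if it minimizes $f$ over $M(x,\Delta)$.

Let $\mathcal F$ be the class of objectives whose gradient is $1$-Lipschitz on $\Omega$ and is bounded there by $1+\operatorname{diam}\Omega$. This class contains

$$f_p(x)=\tfrac12\|x-p\|^2\qquad\text{whenever }\operatorname{dist}(p,\Omega)\le1.$$

For $f_p$ we have $q(x)=P_\Omega(p)-x$, so $\|q(x)\|$ is the distance to the solution. Define

$$\rho(\Delta)=\sup\{\|q(x)\| \mid f\in\mathcal F,\ x\text{ is a }\Delta\text{-mesh minimizer of }f\}.$$

Suppose that a method satisfies $\|q(x_k)\|\le\phi(\Delta_k)$ at unsuccessful iterations, for all $f\in\mathcal F$, $x_0$, and $\Delta_0$. Starting it at a mesh minimizer shows that $\phi\ge\rho$. Conversely, the method whose core pattern covers all of $M(x_k,\Delta_k)$ satisfies the estimate with $\phi=\rho$. Hence $\rho$ is the best estimate of this kind.

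### 3.3. The arithmetic of the edges.

Let $\Omega$ be a polytope. We regard its edges as oriented, so that each geometric edge is counted twice. For an edge $E$, let $e_E$ be its unit direction and let $T_E$ be the tangent cone at the points of its relative interior. This cone contains the line $\mathbf Re_E$. For $\varepsilon>0$, set

$$h_E(\varepsilon)=\min\{\|z\| \mid 0\ne z\in\mathbf Z^n\cap T_E,\ \|\hat z-e_E\|\le\varepsilon\},\qquad h(\varepsilon)=\max_Eh_E(\varepsilon).$$

These functions are nonincreasing and at least $1$. They are finite by Proposition 6.2(i). Define

$$r(\Delta)=\inf\{\varepsilon>0 \mid \Delta\,h(\varepsilon)\le\varepsilon\}.$$

At this scale the length of a step balances the angle by which it misses the edge. Monotonicity gives, with $r=r(\Delta)\ge\Delta$,

$$\Delta\,h(2r)\le2r,\qquad \Delta\,h(r/2)>r/2. \tag{3.2}$$

Let $\Gamma(\Delta)$ consist of one vector $z_E$ attaining $h_E(2r(\Delta))$ for each oriented edge $E$.

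Next, let $W_E$ be the smallest rational subspace containing $e_E$, and let $d_E=\dim W_E$. Equivalently, $d_E$ is the dimension over $\mathbf Q$ of the span of the coordinates of $e_E$. We call $E$ *pinched* if $T_E\cap W_E$ does not span $W_E$. In (3.1) the edge through the origin is pinched, because $W_E$ is the plane $\xi_3=0$ and meets $T_E$ only in a line.

If $E$ is pinched, put $\omega_E=\infty$. Otherwise, let $\omega_E$ be the supremum of those $w>0$ for which

$$0<|e_E^Ty|\le\|y\|^{-w} \tag{3.3}$$

has infinitely many solutions $y\in\mathbf Z^n$, with $\omega_E=0$ if there is no such $w$.

A full-dimensional polytope has rational normals if and only if $d_E=1$ for all $E$. Indeed, each edge direction spans the nullspace of a set of facet normals, and the directions within a facet are spanned by its edges.

## 4. Stationarity analysis.

We now state the results, leaving the proofs to Section 6. The following hypotheses are in force from here on.

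HYPOTHESIS 1. *The set $\Omega\subset\mathbf R^n$, $n\ge2$, is compact and convex, with nonempty interior.*

HYPOTHESIS 2. *The objective is continuously differentiable near $\Omega$. On $\Omega$, its gradient is $L$-Lipschitz and has norm at most $g^*$.*

The first result identifies the feasible regions on which (1.3) is possible.

THEOREM 4.1. *As $\Delta\to0$, $\rho(\Delta)=O(\Delta^{1/2})$. If $\Omega$ is a polytope with rational normals, then $\rho(\Delta)=O(\Delta)$. For every other $\Omega$, $\rho(\Delta)/\Delta\to\infty$.*

For polytopes we have matching bounds at every small mesh size.

THEOREM 4.2. *Let $\Omega$ be a polytope. There are $c_{4.2},C_{4.2},\bar\Delta>0$ and, for each edge $E$, an objective $f_E\in\mathcal F$ of the form $f_p$, all depending only on $\Omega$, such that the following hold for $0<\Delta\le\bar\Delta$.*

*(i) If $x\in\Omega$ and no feasible point of $x+\Delta\Gamma(\Delta)$ has a smaller value of $f$, then*

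$$\|q(x)\|\le C_{4.2}(1+L+g^*)\,r(\Delta).$$

*If $\Omega$ is simple, a subset of $\Gamma(\Delta)$ with at most $2n$ elements, depending on $x$ but not on $f$, suffices.*

*(ii) There are an edge $E$ and a point $x\in E$ such that, for the objective $f_E$,*

$$\|q(x)\|\ge c_{4.2}\,r(\Delta),$$

*and $x$ is the unique minimizer over $M(x,\Delta')$ for every $\Delta'\ge\Delta$.*

*In particular, $\rho(\Delta)\asymp r(\Delta)$.*

By part (ii), every integral pattern search method started at $x$ stays there until its mesh size falls below $\Delta$.

Define the *stopping exponent* by $\alpha(\Omega)=\sup\{a \mid \rho(\Delta)=O(\Delta^a)\text{ as }\Delta\to0\}$.

THEOREM 4.3. *For every polytope $\Omega$,*

$$\alpha(\Omega)=\min_E\frac{\omega_E+1}{2\omega_E+1},$$

*where the quotient is $1/2$ if $\omega_E=\infty$. If some edge is pinched, then $\rho(\Delta)\asymp\Delta^{1/2}$.*

COROLLARY 4.4. *Let $\Omega$ be a polytope of the form (1.1).*

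*(i) If $\Omega$ has rational normals, then $\alpha(\Omega)=1$. Otherwise $1/2\le\alpha(\Omega)\le2/3$. Every value in this interval is attained by a triangle.*

*(ii) If $A$ has algebraic entries and no edge is pinched, then $\alpha(\Omega)=d/(2d-1)$, where $d=\max_Ed_E$.*

*(iii) For almost every $A\in\mathbf R^{m\times n}$, and all $\ell,u$ for which Hypothesis 1 holds, $\alpha(\Omega)=n/(2n-1)$.*

In Theorem 4.2(ii) the starting point depends on $\Delta$. Our last two results fix both the problem and the starting point. They concern the *exact method*, which moves to a best point of $M(x_k,\Delta_k)$ whenever this improves on $x_k$, keeps $\Delta_k$ after a success, and halves it after a failure. These moves satisfy the strong hypotheses on exploratory moves in [12], whatever the core pattern.

The unsuccessful iterations of the exact method have mesh sizes $\Delta^{(j)}=2^{-j}\Delta_0$, $j=0,1,\dots$. The corresponding iterate $x^{(j)}$ minimizes $f$ over $M(x_0,\Delta^{(j)})$.

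THEOREM 4.5. *Let $\Omega$ be a polytope and let $\Delta_0>0$. There are an edge $E$ and a residual set of $x_0\in\Omega$ for which the exact method, applied to $f_E$, satisfies*

$$\|q(x^{(j)})\|\ge\tfrac12c_{4.2}\,r(\Delta^{(j)})\quad\text{for infinitely many }j.$$

THEOREM 4.6. *For almost every $A\in\mathbf R^{m\times n}$ the following holds. Let (1.1) satisfy Hypotheses 1 and 2, with $f$ strongly convex on $\Omega$. Suppose that exactly $m_*$ constraints are active at the solution, that $1\le m_*\le n-1$, and that their multipliers are nonzero. Then, for every $\Delta_0>0$ and almost every $x_0\in\Omega$, the exact method satisfies*

$$\lim_{j\to\infty}\frac{\log\|q(x^{(j)})\|}{\log\Delta^{(j)}}=\frac{n}{n+m_*}.$$

## 5. Results from the standard theory.

We need several properties of projections. For (i)–(iii) see [15]. In (iv), the lower bound is the error bound of [13], and the upper bound follows from (i).

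PROPOSITION 5.1. *Let $x\in\Omega$ and $w\in\mathbf R^n$.*

*(i) $P_\Omega$ is nonexpansive, $g(x)^Tq(x)\le-\|q(x)\|^2$, and $P_\Omega(x+\nu)=x$ for all $\nu\in T(x)^\circ$.*

*(ii) If $t=P_{T(x)}w$, then $w-t\in T(x)^\circ$ and $w^Tt=\|t\|^2$.*

*(iii) $P_\Omega(x+\delta w)=x+\delta P_{T(x)}w+o(\delta)$ as $\delta\downarrow0$.*

*(iv) If $f$ is $\mu$-strongly convex on $\Omega$, with minimizer $x_*$, then*

$$\frac{\mu}{1+L}\|x-x_*\|\le\|q(x)\|\le(2+L)\|x-x_*\|.$$

The next result is Khinchine's flatness theorem; see [9]. If a lattice $\Lambda$ spans a subspace $W$, its dual $\Lambda^*$ consists of the vectors in $W$ whose inner products with all elements of $\Lambda$ are integers.

THEOREM 5.2. *There is a constant $c_{5.2}$, depending only on $n$, with the following property. If a lattice $\Lambda$ spans $W\subset\mathbf R^n$ and a convex body $Z$ in $W$ contains no point of $\Lambda$, then some nonzero $y\in\Lambda^*$ satisfies*

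$$\max_{z\in Z}y^Tz-\min_{z\in Z}y^Tz\le c_{5.2}.$$

Finally, we use the theorems of Dirichlet and of Roth and Schmidt on linear forms; see [14].

THEOREM 5.3. *Let the coordinates of $\theta\in\mathbf R^d$, $d\ge2$, be linearly independent over $\mathbf Q$.*

*(i) For some $C$, infinitely many $y\in\mathbf Z^d$ satisfy $0<|\theta^Ty|\le C\|y\|^{-(d-1)}$.*

*(ii) If the coordinates are algebraic and $w>d-1$, there is $c>0$ such that $|\theta^Ty|\ge c\|y\|^{-w}$ for all nonzero $y\in\mathbf Z^d$.*

## 6. Proofs of the main results.

We begin with three arithmetic propositions. The first finds integer points in thin neighborhoods of a subspace.

PROPOSITION 6.1. *Let $W$ be a rational subspace, $S\subset W$ a subspace, and $w>0$. Suppose that $\|P_Sy\|\ge c\|y\|^{-w}$ for all nonzero $y\in W\cap\mathbf Z^n$. Then there is $c_{6.1}$ such that, whenever $\varepsilon>0$ and $R\ge c_{6.1}\varepsilon^{-w/(w+1)}$, every translate by a vector of $W$ of*

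$$Z(R,\varepsilon)=\{s+s' \mid s\in S,\ \|s\|\le R,\ s'\in W,\ \|s'\|\le\varepsilon R\}$$

*contains an integer point.*

*Proof.* Let $\Lambda=W\cap\mathbf Z^n$. A basis of $\Lambda$ has an integral Gram matrix, so $N\Lambda^*\subset\Lambda$ for some positive integer $N$. The hypothesis therefore holds for all nonzero $y\in\Lambda^*$, with a smaller constant $c\le1$. The width of $Z(R,\varepsilon)$ with respect to such a $y$ is

$$2R\|P_Sy\|+2\varepsilon R\|y\|\ \ge\ 2cR\left(\|y\|^{-w}+\varepsilon\|y\|\right)\ \ge\ 2cR\,\varepsilon^{w/(w+1)}.$$

For the last inequality, use the first term if $\|y\|\le\varepsilon^{-1/(w+1)}$ and the second otherwise. Widths are invariant under translation, so Theorem 5.2 gives the result with $c_{6.1}=c_{5.2}/c$. □

The next proposition determines the growth of $h_E$. We use the elementary inequality

$$\|\hat z-e\|\le2\|z-te\|/t\qquad(\|e\|=1,\ t>0,\ z\ne0). \tag{6.1}$$

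PROPOSITION 6.2. *Let $E$ be an edge of the polytope $\Omega$.*

*(i) $h_E(\varepsilon)\le C/\varepsilon$ for $0<\varepsilon\le1$. If $d_E=1$, then $h_E$ is bounded.*

*(ii) If $E$ is pinched, then $h_E(\varepsilon)\ge c/\varepsilon$ for all $\varepsilon>0$.*

*(iii) With the right-hand side read as $1$ when $\omega_E=\infty$,*

$$\limsup_{\varepsilon\to0}\frac{\log h_E(\varepsilon)}{\log(1/\varepsilon)}=\frac{\omega_E}{\omega_E+1}.$$

*Proof.* Write $e=e_E$ and $W=W_E$.

(i) The cone $T_E$ has interior, so it contains a ball of radius $\sqrt n$, with center $b$, say. Put $K=\|b\|+\sqrt n$ and $t=2K/\varepsilon$. The translate of this ball by $te$ lies in $T_E$ and contains an integer point $z$. Since $\|z-te\|\le K$, we have $0<\|z\|\le3K/\varepsilon$, and (6.1) gives $\|\hat z-e\|\le\varepsilon$. If $d_E=1$, some positive multiple of $e$ is integral and serves for every $\varepsilon$.

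(ii) Let $U$ be the span of $T_E\cap W\cap\mathbf Z^n$. This subspace is rational, and it is a proper subspace of $W$ because $E$ is pinched. By the minimality of $W$, $e\notin U$. Hence every nonzero integer vector $z\in U$ satisfies $\operatorname{dist}(z,\mathbf Re)\ge c\|z\|\ge c$.

For an integer vector $z\notin W$ we have $\operatorname{dist}(z,\mathbf Re)\ge\|P_{W^\perp}z\|\ge c$, since $P_{W^\perp}$ is a rational matrix. Thus all nonzero $z\in T_E\cap\mathbf Z^n$ lie at distance at least $c$ from $\mathbf Re$. If $\|\hat z-e\|\le\varepsilon$, that distance is at most $\varepsilon\|z\|$, and (ii) follows.

(iii) Parts (i) and (ii) settle the pinched case, so suppose that $E$ is not pinched. By (i), the limit superior lies in $[0,1]$.

For the lower bound, let $0<w<\omega_E$ and let $y$ solve (3.3). Put $\delta=|e^Ty|$ and $\varepsilon=\frac12\delta^{1+1/w}$. Since $\|y\|\le\delta^{-1/w}$, we have $\varepsilon\|y\|\le\delta/2$. Any nonzero integer vector $z$ with $\|\hat z-e\|\le\varepsilon$ therefore satisfies

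$$\delta/2\le|y^T\hat z|\le3\delta/2.$$

The left inequality shows that the integer $y^Tz$ is nonzero. The right one then gives $\|z\|\ge2/(3\delta)$. Hence

$$h_E(\varepsilon)\ge\tfrac23(2\varepsilon)^{-w/(w+1)}.$$

There are infinitely many choices of $y$, and along them $\varepsilon\to0$. Letting $w\uparrow\omega_E$ proves the lower bound.

For the upper bound, let $\omega_E<w<\infty$. A nonzero $y\in W\cap\mathbf Z^n$ has $e^Ty\ne0$, since otherwise $W\cap y^\perp$ would be a smaller rational subspace containing $e$. As (3.3) has only finitely many solutions, Proposition 6.1 applies with $S=\mathbf Re$.

Because $E$ is not pinched, $T_E$ contains a ball of $W$ of radius $1$, with center $b$, say. Take $R=c_{6.1}\varepsilon^{-w/(w+1)}$. The set $2Re+\varepsilon Rb+Z(R,\varepsilon)$ lies in $T_E$ and contains an integer point $z$. For some $t\in[R,3R]$ we have $\|z-te\|\le(\|b\|+1)\varepsilon R$. For small $\varepsilon$ it follows that $0<\|z\|\le4R$, and (6.1) gives

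$$h_E\big(2(\|b\|+1)\varepsilon\big)\le4c_{6.1}\,\varepsilon^{-w/(w+1)}.$$

Letting $w\downarrow\omega_E$ completes the proof. □

Part (i) shows that $r(\Delta)=O(\Delta^{1/2})$. In particular, $r(\Delta)\to0$ as $\Delta\to0$.

PROPOSITION 6.3. *Almost every $A\in\mathbf R^{m\times n}$ has the following property. Any $m_*$ rows, $1\le m_*\le n-1$, are linearly independent. Moreover, if $S$ is their nullspace and $w>m_*/(n-m_*)$, then there is $c>0$ such that $\|P_Sy\|\ge c\|y\|^{-w}$ for all nonzero $y\in\mathbf Z^n$.*

*Proof.* Give $A$ independent standard Gaussian entries, and fix the rows and a rational $w>m_*/(n-m_*)$. Almost surely the rows are independent and $P_Sy\ne0$ for every nonzero integer vector $y$. The subspace $S$ is uniformly distributed and has dimension $n-m_*$, so

$$\Pr\left(\|P_Sy\|\le\|y\|^{-w}\right)\le C\|y\|^{-(w+1)(n-m_*)}.$$

Since $(w+1)(n-m_*)>n$, these probabilities are summable over $y$. By the Borel–Cantelli lemma, almost surely only finitely many of the events occur, and they can be absorbed in $c$. There are only countably many choices of rows and of rational $w$. □

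### 6.1. The proof of Theorem 4.2.

We use the notation and results of Section 9. Let $r=r(\Delta)$. Choose $\bar\Delta$ so that, for $\Delta\le\bar\Delta$, the number $2r$ is smaller than $\varepsilon_{9.1}$, $\varepsilon_{9.3}$, and the length of every edge.

(i) Put $\varepsilon=2r$ and $I=\{i \mid \sigma_i(x)\le\varepsilon\}$. Proposition 9.1 gives a point $y\in\Omega$ that lies on all the facets indexed by $I$ and satisfies $\|y-x\|\le c_{9.1}\varepsilon$. Let $G$ be the smallest face containing $y$, and let $\mathcal E$ be the family of edges in Proposition 9.2. Only the vectors $z_E$ with $E\in\mathcal E$ will be used, and there are at most $2n$ of them if $\Omega$ is simple.

We first check that $x+\Delta z_E$ is feasible for $E\in\mathcal E$. By (3.2), $\|\Delta z_E\|\le\varepsilon$, so the constraints outside $I$ remain satisfied. The edge $E$ starts at a vertex $v$ of $G$, and $z_E\in T(v)$ by Proposition 9.3(i). Each facet indexed by $I$ contains $G$, and hence $v$. Thus $\nu_i^Tz_E\le0$ for $i\in I$, and these constraints remain satisfied too.

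By assumption, therefore,

$$0\le f(x+\Delta z_E)-f(x)\le\Delta\,g(x)^Tz_E+\tfrac L2\Delta^2\|z_E\|^2.$$

It follows that $-g(x)^T\hat z_E\le L\varepsilon/2$, and so

$$-g(x)^Te_E\le(L/2+g^*)\,\varepsilon\qquad(E\in\mathcal E).$$

Write $-g(x)=t+\nu$, with $t=P_{T(y)}(-g(x))$ and $\nu\in T(y)^\circ$. Proposition 9.2 gives $\|t\|\le c_{9.2}(L/2+g^*)\varepsilon$. Since $P_\Omega(y+\nu)=y$,

$$\|q(x)\|\le\|P_\Omega(x+t+\nu)-P_\Omega(y+\nu)\|+\|y-x\|\le2\|x-y\|+\|t\|.$$

This proves (i).

(ii) Let $x_E$ be the midpoint of $E$, and let $\nu_E$ and $\gamma\le1/2$ be as in Proposition 9.3(ii). Define $f_E=f_p$ with $p=x_E+\nu_E$. Then $f_E\in\mathcal F$, and its minimizer over $\Omega$ is $x_E$.

By (3.2), some edge satisfies $\Delta\,h_E(r/2)>r/2$. For this edge put

$$\delta=\gamma r/2,\qquad x=x_E-\delta e_E.$$

The point $x$ lies in the relative interior of $E$, and $\|q(x)\|=\delta$.

Let $s\ne0$ be any step with $x+s\in\Omega$ and $f_E(x+s)\le f_E(x)$. Then $s\in T_E$. Writing $s=te_E+s_\perp$ with $s_\perp\perp e_E$, we obtain

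$$0\ge f_E(x+s)-f_E(x)=-\delta t-\nu_E^Ts+\tfrac12\|s\|^2\ge-\delta t+\gamma\|s_\perp\|+\tfrac12\|s\|^2.$$

Hence $t>0$, $\|s\|^2\le2\delta t$, and $\|s_\perp\|\le(\delta/\gamma)t$. The distance $\|\hat s-e_E\|$ is at most the angle between $s$ and $e_E$, which is at most its tangent. We conclude that

$$\|s\|\le2\delta,\qquad\|\hat s-e_E\|\le\delta/\gamma. \tag{6.2}$$

Now suppose that $s=\Delta'z$, with $z\in\mathbf Z^n$ and $\Delta'\ge\Delta$. As $\delta/\gamma=r/2$, the second inequality in (6.2) gives $\|s\|\ge\Delta\,h_E(r/2)>r/2$. The first gives $\|s\|\le\gamma r\le r/2$. This contradiction proves (ii), with $c_{4.2}=\gamma/2$.

Finally, a mesh minimizer satisfies the assumption of (i), so (i) and (ii) together give $\rho\asymp r$. □

### 6.2. The proof of Theorem 4.1.

Let $f\in\mathcal F$ and let $x$ be a $\Delta$-mesh minimizer. Write $q=q(x)$ and $g=g(x)$. Fix a ball in $\Omega$ and contract it toward the feasible point $x+q$ until its radius is $\sqrt n\,\Delta$. This is possible for small $\Delta$. The contracted ball lies in $\Omega$ and contains a point $x+s\in M(x,\Delta)$ with $\|s-q\|\le C\Delta$. By Proposition 5.1(i),

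$$0\le g^Ts+\tfrac12\|s\|^2\le g^Tq+\tfrac12\|q\|^2+C\Delta\le-\tfrac12\|q\|^2+C\Delta.$$

The constants depend only on $\Omega$, so $\rho(\Delta)=O(\Delta^{1/2})$.

If $\Omega$ is a polytope with rational normals, then $h$ is bounded by Proposition 6.2(i). Thus $r(\Delta)=O(\Delta)$, and Theorem 4.2 gives $\rho(\Delta)=O(\Delta)$.

For the converse, suppose that $\rho(\delta_j)\le K\delta_j$ for some $K>0$ and some sequence $\delta_j\downarrow0$. Fix $x\in\Omega$. We claim that $T(x)$ is generated by the finite set

$$D(x)=\{z\in\mathbf Z^n\cap T(x) \mid \|z\|\le4K\}.$$

If it is not, separation gives a vector $w\notin T(x)^\circ$ with $w^Tz\le0$ for all $z\in D(x)$. Scale $w$ so that $t=P_{T(x)}w$ has norm $2K$.

Consider $f_p$ with $p=x+\delta_jw$. For large $j$ it belongs to $\mathcal F$, and Proposition 5.1(iii) gives

$$\|q(x)\|=2K\delta_j+o(\delta_j)>\rho(\delta_j).$$

So $x$ is not a $\delta_j$-mesh minimizer. There is therefore $z\in\mathbf Z^n\cap T(x)$ with $\|z-w\|<\|w\|$. Since $w-t\in T(x)^\circ$,

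$$\|z\|^2<2w^Tz\le2t^Tz\le4K\|z\|.$$

Thus $z\in D(x)$ and $w^Tz>0$, a contradiction. This proves the claim.

There are only finitely many possible sets $D(x)$. Hence $\Omega$ has finitely many distinct tangent cones, each defined by finitely many rational inequalities. A closed convex set equals $\bigcap_{x\in\Omega}(x+T(x))$. It follows that $\Omega$ is an intersection of half-spaces whose normals belong to a finite set of rational vectors. Intersecting the half-spaces that share a normal shows that $\Omega$ is a polytope with rational normals. □

### 6.3. The proofs of Theorem 4.3 and Corollary 4.4.

Let $\beta=\max_E\omega_E/(\omega_E+1)$. If $b>\beta$, then Proposition 6.2(iii) gives $h(\varepsilon)\le\varepsilon^{-b}$ for small $\varepsilon$. Hence $r(\Delta)\le\Delta^{1/(1+b)}$ for small $\Delta$.

If $-1<b<\beta$, then $h(\varepsilon)>\varepsilon^{-b}$ for arbitrarily small $\varepsilon$. At the corresponding values $\Delta=\varepsilon^{1+b}$ we have $\Delta h(\varepsilon)>\varepsilon$, and so $r(\Delta)\ge\Delta^{1/(1+b)}$.

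Since $\rho\asymp r$, we obtain $\alpha(\Omega)=1/(1+\beta)$, which is the stated formula. If an edge is pinched, Proposition 6.2(ii) gives $r(\Delta)\ge(c\Delta)^{1/2}$. This proves Theorem 4.3.

For the corollary, suppose that $d_E\ge2$. Applying Theorem 5.3(i) to $d_E$ rationally independent coordinates of $e_E$ gives

$$\omega_E\ge d_E-1\ge1. \tag{6.3}$$

If $d_E=1$, then $E$ is not pinched, and the nonzero values of $|e_E^Ty|$ are bounded away from zero. In that case $\omega_E=0$. These facts give the alternative in (i).

The triangle with vertices $(0,0)$, $(1,0)$, and $(1,\theta)$, where $\theta$ is irrational, has one irrational edge. For that edge $W_E=\mathbf R^2$, and $\omega_E+1$ is the irrationality exponent of $\theta$. By the classical continued fraction construction, this exponent takes every value in $[2,\infty]$. This completes (i).

In (ii), the coordinates of $e_E$ are algebraic. Choose a basis $\theta\in\mathbf R^{d_E}$ of the additive group that they generate. Then $e_E^Ty=\theta^TNy$ for an integer matrix $N$. If $d_E\ge2$, Theorem 5.3(ii) gives $\omega_E\le d_E-1$. Thus $\omega_E=d_E-1$ for every edge.

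In (iii), each edge direction spans the nullspace of $n-1$ rows of $A$. Proposition 6.3 shows that no nonzero integer vector is orthogonal to it. Hence $W_E=\mathbf R^n$ and $E$ is not pinched. The same proposition gives $\omega_E\le n-1$, and (6.3) gives equality. □

### 6.4. The proof of Theorem 4.5.

Apply Theorem 4.2(ii) with $\Delta=\Delta^{(j)}$ for all large $j$. Some edge $E$ occurs for an infinite set $J$ of indices. Let $y_j$, $j\in J$, be the corresponding points.

For each of the finitely many nonzero $s\in\Delta^{(j)}\mathbf Z^n$ with $\|s\|\le\operatorname{diam}\Omega$, either $y_j+s\notin\Omega$ or $f_E(y_j+s)>f_E(y_j)$. Both conditions persist under small changes of $y_j$. There is therefore a nonempty open set $U_j\subset\operatorname{int}\Omega$ such that every $y\in U_j$ is the unique minimizer over $M(y,\Delta^{(j)})$ and satisfies $\|q(y)\|\ge\frac12c_{4.2}r(\Delta^{(j)})$.

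If $x_0\in U_j+\Delta^{(j)}\mathbf Z^n$, then $x^{(j)}\in U_j$. For each $N$, the set

$$\bigcup_{j\in J,\ j\ge N}\left(U_j+\Delta^{(j)}\mathbf Z^n\right)$$

is open and dense in $\mathbf R^n$. The intersection of these sets over all $N$ meets $\Omega$ in the required residual set. □

### 6.5. The proof of Theorem 4.6.

Take $A$ as in Proposition 6.3. Let $x_*$ be the solution and let $S$ be the nullspace of the active rows. Put $a=n/(n+m_*)$, fix $0<\eta<a$, and write

$$\Delta=\Delta^{(j)},\qquad\varepsilon=\Delta^{a-\eta}.$$

We first bound $\|x^{(j)}-x_*\|$ from above. The quotient $(2w+1)/(w+1)$ equals $1/a$ at $w=m_*/(n-m_*)$. We may therefore choose a slightly larger $w$ with $(a-\eta)(2w+1)/(w+1)<1$. For large $j$, Proposition 6.1 then applies with $W=\mathbf R^n$ and $R=\varepsilon/\Delta$.

Let $b$ be the center of a ball of radius $1$ in $T(x_*)$. After scaling by $\Delta$, the proposition shows that $x_0+\Delta\mathbf Z^n$ contains a point

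$$y=x_*+\varepsilon^2b+s+s',\qquad s\in S,\quad\|s\|\le\varepsilon,\quad\|s'\|\le\varepsilon^2.$$

Since $y-x_*\in T(x_*)$ and $\|y-x_*\|=O(\varepsilon)$, this point is feasible for large $j$. Since $g(x_*)\perp S$,

$$f(x^{(j)})-f(x_*)\le f(y)-f(x_*)\le C\varepsilon^2.$$

Let $\sigma_i$ denote the slacks of the active constraints and $\lambda_i>0$ their multipliers. Strong convexity gives, for $x\in\Omega$,

$$f(x)-f(x_*)\ge\sum_i\lambda_i\sigma_i(x)+\tfrac\mu2\|x-x_*\|^2.$$

Hence there is a constant $K$, independent of $j$ and $x_0$, such that for large $j$

$$\|x^{(j)}-x_*\|\le K\varepsilon,\qquad\sigma_i(x^{(j)})\le K\varepsilon^2\quad\text{for all active }i. \tag{6.4}$$

For the lower bound, consider

$$V_j=\{x\in\Omega \mid \|x-x_*\|\le\Delta^{a+2n\eta},\ \sigma_i(x)\le K\varepsilon^2\text{ for all active }i\}.$$

The component of $x-x_*$ in $S$, together with the $m_*$ slacks, forms a system of affine coordinates. Since $(n+m_*)a=n$ and $n(n-m_*)-m_*\ge1$, for $\Delta\le1$ we have

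$$\operatorname{vol}V_j\le C\Delta^{(n-m_*)(a+2n\eta)+2m_*(a-\eta)}\le C\Delta^{n+2\eta}.$$

The points $x_0\in\Omega$ for which $M(x_0,\Delta)$ meets $V_j$ are covered by $O(\Delta^{-n})$ translates of $V_j$. They form a set of measure $O(\Delta^{2\eta})$, and these measures are summable in $j$.

By the Borel–Cantelli lemma, for almost every $x_0$ we have $x^{(j)}\notin V_j$ for all large $j$. Together with (6.4), this gives

$$\Delta^{a+2n\eta}<\|x^{(j)}-x_*\|\le K\Delta^{a-\eta}.$$

Let $\eta$ tend to zero through a sequence, and apply Proposition 5.1(iv). □

## 7. Comments on the bounds.

### 7.1. Stopping criteria.

Consider a test that stops at an unsuccessful iteration with a small mesh size. To guarantee $\|q\|\le\delta$ from every starting point, the mesh must be refined until $r(\Delta)$ is of order $\delta$. For almost every $A$ this means $\Delta=\delta^{2-1/n+o(1)}$ along a sequence of tolerances, and a mesh of that exponent always suffices. If an edge is pinched, it means $\Delta\asymp\delta^2$.

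These are bounds on the resolution of the mesh. They are not bounds on the number of function evaluations, and they do not apply to methods that leave the lattice, such as the sufficient decrease methods in [11]. Theorems 4.5 and 4.6 are asserted only for the exact method. There are always feasible mesh points within $O(\Delta)$ of a solution, and another method may find them on a particular run. In the setting of Theorem 4.6, such points are eventually never the best points of the mesh.

The argument for (6.2) applies to every small $\delta$ and does not involve the mesh size. It shows that a method can leave $x_E-\delta e_E$ only by using an integer direction of norm at least $h_E(\delta/\gamma)$. This is unbounded as $\delta\to0$ when $d_E\ge2$, so long directions are needed as well as a fine mesh.

### 7.2. Rational constraints.

Square root behavior can persist over a wide range of mesh sizes even when $A$ has small integer entries. Write $x=(\xi_1,\dots,\xi_n)$ and let

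$$\Omega=\{x\in[-1,1]^n \mid 2\xi_i-\xi_{i+1}\ge0,\ 1\le i<n\}. \tag{7.1}$$

The matrix of the $n-1$ general constraints is $2[\,I\ \ 0\,]-[\,0\ \ I\,]$. Its singular values lie in $[1,3]$, so it is well conditioned.

PROPOSITION 7.1. *For the polytope (7.1) and $0<\Delta\le1$,*

$$\rho(\Delta)\ge\min\{\Delta^{1/2},\,2^{n-2}\Delta\}.$$

*Proof.* Let $f(x)=\sum_{i<n}(2\xi_i-\xi_{i+1})+\frac12\|x\|^2$. On $\Omega$ its gradient has norm at most $\sqrt{n+3}+\sqrt n\le1+2\sqrt n$. To place it in $\mathcal F$, we need only control the gradient bound, so consider first $f$ itself. Its minimizer is the origin, and $q(x)=-x$.

Let $\delta$ be the stated minimum, let $v=(1,2,\dots,2^{n-1})$, and put $x=\delta\hat v$. Then $f(x)=\delta^2/2\le\Delta/2$. Suppose that $x+\Delta z$ is feasible, with $0\ne z\in\mathbf Z^n$. The integers $2z_i-z_{i+1}$ are nonnegative. If one is positive, the linear term of $f$ at $x+\Delta z$ is at least $\Delta$. Otherwise $z$ is a nonzero integer multiple of $v$, so $\|\Delta z\|>2^{n-1}\Delta\ge2\delta$ and $\|x+\Delta z\|>\delta$.

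It follows that $x$ is a $\Delta$-mesh minimizer even if the linear term of $f$ is halved, and halving it does not change $q$. The gradient is then bounded by $\frac12\sqrt{n+3}+\sqrt n$. The points $(1,\dots,1)$ and $(-\frac12,-\frac12,\dots)$ need not both be feasible, so we apply the estimate only at $x$: replace $\frac12\|\cdot\|^2$ by the function that agrees with it on the unit ball and equals $\|\cdot\|-\frac12$ outside. This function is increasing in the norm, and its gradient is $1$-Lipschitz and bounded by $1$. The comparisons above and the value of $q(x)$ are unchanged, since $\|x\|\le1$.

The resulting objective has gradient bounded by $1+\frac12\sqrt{n+3}\le1+\sqrt n$. As $\Omega$ contains $0$ and $(1,\dots,1)$, its diameter is at least $\sqrt n$. This objective therefore belongs to $\mathcal F$, and $\rho(\Delta)\ge\delta$. □

Thus the constant in (1.3) is at least $2^{n-2}$ for every choice of patterns. For $n=30$ we have $\rho(\Delta)\ge\Delta^{1/2}$ throughout $2^{-56}\le\Delta\le1$.

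### 7.3. The choice of basis.

Pattern search may also be run on a lattice $B\mathbf Z^n$, with $B$ fixed and nonsingular. The proof of Theorem 4.2 applies unchanged when $h$ is defined using this lattice. The resulting function agrees with that of $B^{-1}\Omega$ up to constant factors in its argument and value. The stopping exponent is therefore $\alpha(B^{-1}\Omega)$.

A change of basis cannot restore (1.3) in general. If $B^{-1}\Omega$ has rational normals, then the ratios of the coordinates of each facet normal of $\Omega$ lie in the field generated by the ratios of the entries of $B^{-1}$. This field has transcendence degree at most $n^2-1$. If $n+2$ facets are defined by rows with algebraically independent entries, they supply $(n+2)(n-1)>n^2-1$ algebraically independent ratios. For such a polytope the exponent is at most $2/3$ for every $B$.

## 8. Conclusions.

Both estimates considered by Lewis and Torczon mark a limit of integral pattern search. The square root estimate is attainable on every convex body and cannot be improved even on polytopes. The linear estimate is attainable on exactly those convex bodies that their rationality hypothesis admits. For each full-dimensional polytope, the best uniform estimate is $r(\Delta)$ up to constants, and a pattern with two directions per edge attains it. We have not addressed the cost of computing that pattern, which involves finding short integer vectors in cones.

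## 9. Appendix: results concerning the geometry of polytopes.

Write the polytope as $\Omega=\{x \mid \nu_i^Tx\le b_i\text{ for all }i\}$, where the $\nu_i$ are the outward unit normals of the facets. Let $\sigma_i(x)=b_i-\nu_i^Tx$. All constants in this section depend only on $\Omega$.

PROPOSITION 9.1. *There are $\varepsilon_{9.1},c_{9.1}>0$ with the following property. If $x\in\Omega$ and $0<\varepsilon\le\varepsilon_{9.1}$, then some $y\in\Omega$ satisfies $\|y-x\|\le c_{9.1}\varepsilon$ and has $\sigma_i(y)=0$ whenever $\sigma_i(x)\le\varepsilon$.*

*Proof.* For an index set $I$, let $G_I=\{y\in\Omega \mid \sigma_i(y)=0,\ i\in I\}$. If $G_I$ is empty, then $\max_{i\in I}\sigma_i$ has a positive minimum on $\Omega$. Choose $\varepsilon_{9.1}$ smaller than all these minima.

For $I=\{i \mid \sigma_i(x)\le\varepsilon\}$ the set $G_I$ is then nonempty, and $x$ violates each of its defining relations by at most $\varepsilon$. Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining system. There are finitely many sets $I$, so one constant serves for all. □

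The next result is a version of [12, Proposition 10.3] in which the generators are edge directions.

PROPOSITION 9.2. *There is $c_{9.2}>0$ with the following property. Let $y\in\Omega$, and let $G$ be the smallest face containing $y$. There is a family $\mathcal E$ of oriented edges, each starting at a vertex of $G$, such that*

$$\|P_{T(y)}w\|\le c_{9.2}\max\Big\{0,\ \max_{E\in\mathcal E}w^Te_E\Big\}\qquad\text{for all }w\in\mathbf R^n.$$

*If $\Omega$ is simple, $\mathcal E$ can be chosen with at most $2n$ elements.*

*Proof.* Write $y=\sum_v\lambda_vv$ as a convex combination of the vertices of $G$. For $y'\in\Omega$ we have $y'-y=\sum_v\lambda_v(y'-v)$, and each $y'-v$ is a nonnegative combination of the edge directions leaving $v$. Thus $T(y)$ lies in the cone generated by the edges leaving vertices of $G$. Take these edges as $\mathcal E$.

If $\Omega$ is simple, fix one vertex $v$ of $G$. Then $T(y)=T(v)+\operatorname{span}(G-v)$. It suffices to take the $n$ edges leaving $v$ and the reversals of those that lie in $G$.

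Let $t=P_{T(y)}w$. By Carathéodory's theorem, $t=\sum\theta_Ee_E$ with $\theta_E\ge0$, where the sum runs over linearly independent directions from $\mathcal E$. There are finitely many independent sets of edge directions, so $\sum\theta_E\le c_{9.2}\|t\|$. The result follows from $\|t\|^2=w^Tt=\sum\theta_E\,w^Te_E$. □

PROPOSITION 9.3. *There are $\varepsilon_{9.3}>0$ and $\gamma\in(0,1/2]$ such that the following hold for every oriented edge $E$, with initial vertex $v$.*

*(i) If $0\ne z\in T_E$ and $\|\hat z-e_E\|\le\varepsilon_{9.3}$, then $z\in T(v)$.*

*(ii) There is a unit vector $\nu_E\in T_E^\circ$ such that $-\nu_E^Ts\ge\gamma\operatorname{dist}(s,\mathbf Re_E)$ for all $s\in T_E$.*

*Proof.* If facet $i$ contains $E$, then $\nu_i^Tz\le0$ for all $z\in T_E$. If it contains $v$ but not $E$, then $\nu_i^Te_E<0$, and this inequality persists for directions near $e_E$. There are finitely many such pairs of facets and edges, which proves (i).

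For (ii), let $\nu$ be the sum of the normals of the facets containing $E$. For $s\in T_E$ we have $-\nu^Ts=\sum|\nu_i^Ts|$, where the sum runs over those facets. The right-hand side is a seminorm on $\mathbf R^n$ with kernel $\mathbf Re_E$, so it is at least $c\operatorname{dist}(s,\mathbf Re_E)$. Since $T_E$ has interior and $n\ge2$, it follows that $\nu\ne0$. Take $\nu_E=\hat\nu$, and choose $\gamma$ small enough for all the edges. □
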